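\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\FF{\mathbb{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\car}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{On the Worst-Case Success Probability of\\ Random Network Coding for Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The classical guarantee for random linear network coding decays with
  the number $\eta$ of edges that have random coefficients. This paper
  gives guarantees in terms of the number $N$ of nodes that send
  uniformly random combinations of their inputs. The network is
  acyclic with $d$ sinks, the remaining coefficients are fixed, and a
  solution over $\FF_q$ with these fixed values is assumed to exist.
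  For $3\le d<q$ the worst-case success probability is exactly
  $(1-d/q)^N$. For $d\ge q$ we determine its logarithm up to a factor
  $1+O(1/\log d)$. Over $\FF_2$ the worst case is
  $2^{-(d^2/2+O(d))N}$. We also find the exact worst case in terms of
  $\eta$, for all $q$ and $d$. It shows that the bound $(1-1/q)^\eta$
  stated by Tauste Campo and Grant (2007) fails for every $d\ge2$.
\end{abstract}

\section{Introduction}
Coding at the nodes of a network achieves the multicast capacity
\cite{AhlCai00}, and linear codes suffice \cite{LiYeu03,KoeMed03}. In
a random linear code, some coefficients are fixed and the others are
drawn independently and uniformly from $\FF_q$. Call the network
\emph{solvable} if some value of the random coefficients lets all $d$
sinks decode, and let $p$ be the probability that they all do. For a
solvable network and $q>d$, Ho et al.\ \cite{HoMed03,Ho06} proved
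\begin{equation}\label{eq:ho}
  p\ge\left(1-\frac dq\right)^{\nu}\ge\left(1-\frac dq\right)^{\eta}.
\end{equation}
Here $\eta$ counts the edges with random coefficients, and $\nu$ is
the largest number of such edges in a flow to one sink. Tauste Campo
and Grant \cite[Theorem 1]{TG07} stated that every solvable network,
over any field $\FF_q$, satisfies
\begin{equation}\label{eq:tg}
  p\ge\left(1-\frac1q\right)^{\eta}.
\end{equation}
As we shall see, (\ref{eq:tg}) is false in general. The question
behind it remains: how large must $p$ be, given only solvability?

Later bounds count nodes. Suppose that a single source has rate $r$,
that all coefficients are random, and that there are $N$ nodes other
than the sinks. Balli, Yan and Zhang \cite{BYZ09} obtained
$p\ge(1-d/(q-1))^N$. With $\pi_n=\prod_{i=1}^n(1-q^{-i})$, Guang and
Fu \cite[Theorem 8]{GF13} improved this to
\begin{equation}\label{eq:gf}
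  p\ge\pi_r^{\,d}\,\bigl(1-d(1-\pi_r)\bigr)^{N-1}.
\end{equation}
Both results require the factor for each node to be non-negative, and
neither gives information when $q\le d$. The footprint bound of Geil,
Matsumoto and Thomsen \cite{GMT08} does cover small fields, but it is
computed from the determinant polynomials of the individual network.

To state our results, define a \emph{block} to be the set of all
coefficients from some incoming edges of a node to some outgoing edges
of that node. Its \emph{width} is the number of these outgoing edges.
We partition the random coefficients into $N$ blocks. A partition into
$\eta$ blocks of width one always exists. In the usual situation,
where each random edge carries a uniformly random combination of all
inputs of its tail, one block for each randomly coding node is enough.
Let $\mu$ be the largest number of blocks from which a flow to one
sink uses coefficients. Then $\mu\le\min(N,\nu)$.

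\begin{theorem}\label{thm:large}
  Let $3\le d<q$. Every solvable acyclic network with $d$ sinks and
  $N$ blocks satisfies
  \begin{equation}\label{eq:large}
    p\ge\left(1-\frac dq\right)^{\mu}\ge\left(1-\frac dq\right)^{N}.
  \end{equation}
  For all such $d,q$ and every $N$, some network attains equality
  throughout.
\end{theorem}

Thus in (\ref{eq:ho}) a node may be counted once, however many edges
leave it. The factor $1-d/q$ also exceeds the factor for each node in
(\ref{eq:gf}) whenever $r\ge2$.

The second result places no restriction on the field. Write
\begin{equation*}
  d=a(q-1)+b,\qquad 0\le b\le q-2,
\end{equation*}
with integers $a,b$, and put
\begin{align*}
  \delta&=q^{-a}\left(1-\frac bq\right),\qquad
  \Lambda_k=\prod_{j=0}^{\min(k-1,a)}q^j\delta,\\
  \Lambda&=\Lambda_{a+1}=q^{-a(a+1)/2}\left(1-\frac bq\right)^{a+1},\\
  \gamma&=\max\left\{\frac12,
   \left(1-\frac1{\sqrt q}\right)\left(1-\frac1{q-b}\right)\right\}.
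\end{align*}

\begin{theorem}\label{thm:all}
  Let $q$ be any prime power and $d\ge1$. Every solvable acyclic
  network with $d$ sinks and blocks of widths $k_1,\dots,k_N$
  satisfies
  \begin{equation}\label{eq:all}
    p\ge\prod_{i=1}^N\gamma^{\min(k_i-1,\,a+1)}\Lambda_{k_i}
     \ge\left(\gamma^{a+1}\Lambda\right)^N.
  \end{equation}
  For all $q,d,k_1,\dots,k_N$, some solvable network has
  $p=\prod_i\Lambda_{k_i}$. In particular, taking blocks of width one,
  \begin{equation}\label{eq:edge}
    p\ge\delta^{\eta},
  \end{equation}
  and (\ref{eq:edge}) is attained for all $q$, $d$ and $\eta$.
\end{theorem}

Inequality (\ref{eq:edge}) is the correct form of (\ref{eq:tg}), and
$\delta<1-1/q$ as soon as $d\ge2$. It follows quickly from the minimum
distance of Reed--Muller codes. The main content of Theorem
\ref{thm:all} is (\ref{eq:all}). Even when $q\le d$, solvability
guarantees a success probability that does not depend on the number of
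edges, on the node degrees or on the rate. For example, with $q=2$ and
$d=3$, a node with $100$ random outgoing edges contributes $2^{-10}$
to (\ref{eq:all}), against $2^{-100}$ in (\ref{eq:tg}) and $2^{-300}$
in (\ref{eq:edge}).

The worst case over networks with $N$ blocks lies between
$(\gamma^{a+1}\Lambda)^N$ and $\Lambda^N$. For $d\ge q$ it is
therefore $\Lambda^{(1+O(1/\log d))N}$, uniformly in $q$. Over $\FF_2$
it lies between $2^{-N(d+1)(d+2)/2}$ and $2^{-Nd(d+1)/2}$, so the
exponent is quadratic in the number of sinks. All sharpness statements
refer to the model of \cite{Ho06,TG07}, in which fixed coefficients
are allowed and the rate is unrestricted.

Our approach is to treat all coefficients of a block at once, as a
random matrix. Theorem \ref{thm:large} comes from a sharp count of the
common complements of a family of subspaces. Theorem \ref{thm:all}
comes from a matrix version of Jamison's covering theorem.

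Section \ref{sec:model} sets up the model. Sections \ref{sec:large}
and \ref{sec:all} prove the two lower bounds. Section
\ref{sec:examples} gives a small counterexample to (\ref{eq:tg}) and
constructs the extremal networks.

\section{Network Coding Model}\label{sec:model}
We use the algebraic model of \cite{KoeMed03}, with the notation of
\cite{TG07}. A directed acyclic graph carries $r$ source symbols from
$\FF_q$, and each edge carries one symbol. The entry $F_{ij}$ of the
encoding matrix is the coefficient with which edge $i$ contributes to
edge $j$. The matrix $A$ places the source symbols on edges, and
$B_\beta$ selects $r$ incoming edges of sink $\beta$. By adding
auxiliary source edges we may assume that all random coefficients lie
in $F$. If a sink has more than $r$ incoming edges, we keep $r$ from
which it decodes in one chosen solution. This preserves solvability
and cannot increase $p$.

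Sink $\beta$ decodes exactly when $P_\beta=\det Z_\beta$ is non-zero,
where
\begin{equation*}
  Z_\beta=\begin{bmatrix}A&0\\ I-F&B_\beta^T\end{bmatrix}.
\end{equation*}
Each random coefficient occupies one entry of $Z_\beta$, so $P_\beta$
has degree at most one in it. A \emph{flow} to sink $\beta$ is a set
of $r$ edge-disjoint paths from the sources to that sink. It
\emph{uses} $F_{ij}$ if $j$ follows $i$ on one of the paths. Every
monomial of $P_\beta$ is the product of the random coefficients used
by some flow to $\beta$ \cite[Theorem 11]{GMT08}.

Write a block with $k$ outgoing and $m$ incoming edges as a matrix
$X\in\FF_q^{k\times m}$, so that $X^T$ is a sub-matrix of $F$. When
the other blocks are fixed, $Z_\beta^T$ has the form $C+LXR$ with
constant matrices $C,L,R$. So does each of its sub-matrices.

\begin{definition}
  A set $S\subseteq\FF_q^{k\times m}$ is \emph{$d$-admissible} if it
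  is non-empty and has the form
  \begin{equation*}
    S=\{X:\det(C_\beta+L_\beta XR_\beta)\ne0,\ \beta=1,\dots,d\},
  \end{equation*}
  where the square matrices $C_\beta$ may have any sizes.
\end{definition}

The \emph{density} of a subset of a finite set is the fraction of
elements that it contains. The preimage of a $d$-admissible set under
a map $Y\mapsto X_0+GYH$ is either empty or $d$-admissible. This
covers translations, changes of basis, fixing a row, and restricting
the rows to a subspace.

If $0\in S$, then each $C_\beta$ is invertible, and
$\det(C_\beta+L_\beta XR_\beta)=\det C_\beta\det(I_k+XM_\beta)$ with
$M_\beta=R_\beta C_\beta^{-1}L_\beta$. Hence every $d$-admissible set
is a translate of a set
\begin{equation}\label{eq:normal}
  \{X:\det(I_k+XM_\beta)\ne0,\ \beta=1,\dots,d\},
\end{equation}
with $M_\beta\in\FF_q^{m\times k}$.

We also need the minimum distance of generalized Reed--Muller codes
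\cite{KLP68}, in the following form.

\begin{lemma}\label{lem:rm}
  If a polynomial over $\FF_q$ of total degree at most $d$ is non-zero
  at some point of $\FF_q^n$, then the set of such points has density
  at least $\delta$.
\end{lemma}

\section{The New Bound for Large Fields}\label{sec:large}
Let $V$ be a vector space of dimension $k+m$ over $\FF_q$, and let
$\UU=(U_0,\dots,U_s)$ be a list of $m$-dimensional subspaces. Let
$g(\UU)$ be the number of their common complements, divided by
$q^{km}$. A single subspace has $q^{km}$ complements, so $g\le1$. The
\emph{distance} between two of the subspaces is
$\rho(U,U')=\dim(U+U')-m$.

Suppose that a common complement $W$ exists. Choose coordinates with
$W=\FF_q^k\times0$ and $U_0=0\times\FF_q^m$. Then
$U_\beta=\{(y,z):y+zM_\beta=0\}$ for a unique $m\times k$ matrix
$M_\beta$, and $\rank M_\beta=\rho(U_0,U_\beta)$. The complements of
$U_0$ are the spaces $\{(y,yX):y\in\FF_q^k\}$. Such a space is a
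complement of $U_\beta$ exactly when $I+XM_\beta$ is invertible. Thus
$g(\UU)$ is the density of a set (\ref{eq:normal}) with $s$
conditions, and every such set arises in this way.

Two subspaces of equal dimension always have a common complement.
Changing bases so that $M_1$ is an identity matrix padded with zeros
gives
\begin{equation}\label{eq:pair}
  g(U_0,U_1)=\pi_{\rho(U_0,U_1)}\ge1-\frac1q-\frac1{q^2}.
\end{equation}
The inequality holds because
$\prod_{i\ge2}(1-q^{-i})\ge1-1/(q(q-1))$.

For a vector $u$ that lies in no member of $\UU$, let $\UU/u$ be the
list of their images in $V/\langle u\rangle$. For every other $u$,
including $0$, set $g(\UU/u)=0$. A non-zero vector $u$ then lies in
exactly $q^{(k-1)m}g(\UU/u)$ common complements. Passing to the
quotient lowers $\rho(U,U')$ by one if $u\in U+U'$, and otherwise
leaves it unchanged.

Let $U$ be a further $m$-dimensional subspace. A common complement of
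$\UU$ that is not a complement of $U$ contains at least $q-1$ non-zero
vectors of $U$. Counting these incidences gives
\begin{equation}\label{eq:loss}
  g(\UU)-g(\UU,U)\le\frac1{q-1}\cdot\frac1{q^m}\sum_{u\in U}g(\UU/u).
\end{equation}

\begin{lemma}\label{lem:two}
  If $\UU$ has two distinct members, then $g(\UU)-g(\UU,U)\le1/q$ for
  every $U$.
\end{lemma}
\begin{IEEEproof}
  Let $U_0\ne U_1$. By (\ref{eq:loss}) it suffices to show that
  $g(\UU/u)$ has average at most $1-1/q$ over $U$. Whenever $U_0$ and
  $U_1$ have distinct images in the quotient, (\ref{eq:pair}) gives
  $g(\UU/u)\le\pi_1=1-1/q$. This settles the case
  $\rho(U_0,U_1)\ge2$. If $\rho(U_0,U_1)=1$, it bounds the terms with
  $u$ outside $U'=U\cap(U_0+U_1)$. On $U'$ the terms are at most $1$,
  and they vanish on $U\cap U_0$, which has codimension at most one in
  $U'$. So the average over $U'$ is also at most $1-1/q$.
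\end{IEEEproof}

\begin{lemma}\label{lem:three}
  If $U_0,U_1,U_2$ are distinct, then $g(U_0,U_1,U_2)\le(1-1/q)^2$.
\end{lemma}
\begin{IEEEproof}
  Write $\UU=(U_0,U_1,U_2)$. We may assume that a common complement
  exists, and we use induction on $k$.

  Suppose first that some pair is at distance one, as must happen when
  $k=1$. Relabel so that $\rank M_1=1$. If also $\rank M_2=1$, the two
  conditions remove the distinct affine hyperplanes
  $\tr(XM_\beta)=-1$. The remaining density is $1-2/q$ or $(1-1/q)^2$.

  If instead $\rank M_2=\rho\ge2$, change bases so that the second
  condition is $\det(I_\rho+X')\ne0$, where $X'$ is the top left
  $\rho\times\rho$ corner of $X$. Write $M_1=wy$ with a column $w$ and
  a row $y$. The first condition is $1+yXw\ne0$. Since $\rho\ge2$, a
  further change of bases that conjugates $X'$ makes $y_1=0$. The
  first condition now has probability $1-1/q$ and does not involve the
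  first row of $X$. Given the other rows, the first row of $I_\rho+X'$
  is uniform, so the second condition has probability at most $1-1/q$.

  Finally suppose that all distances are at least two. Fix
  $u_0\notin U_0$. Every complement of $U_0$ contains exactly one
  vector of $u_0+U_0$, so $g(\UU)$ is the average of $g(\UU/u)$ over
  this coset. The three subspaces remain distinct in each quotient,
  and induction applies.
\end{IEEEproof}

\begin{lemma}[Common complements]\label{lem:cc}
  For $s\ge1$ we have $g(U_0,\dots,U_s)\ge1-s/q-1/q^2$. For $s\ge3$,
  \begin{equation*}
    g(U_0,\dots,U_s)\ge1-\frac sq.
  \end{equation*}
  The same bounds hold for the density of an $s$-admissible set.
\end{lemma}
\begin{IEEEproof}
  If all the subspaces coincide, then $g=1$. Otherwise let $U_0,U_1$
  be a pair at the smallest positive distance $\rho$. Adding the other
  subspaces one at a time, Lemma \ref{lem:two} gives
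  $g\ge\pi_\rho-(s-1)/q$. This proves the first bound, and it proves
  the second when $\rho=1$. If a subspace is repeated, the second
  bound follows from the first with $s-1$ in place of $s$.

  In the remaining case all distances are at least two, so
  $U_0,U_1,U_2$ remain distinct in each quotient. By (\ref{eq:loss})
  and Lemma \ref{lem:three}, each of $U_3,\dots,U_s$ lowers $g$ by at
  most $(1-1/q)^2/(q-1)=1/q-1/q^2$. Therefore
  \begin{align*}
    g&\ge\left(1-\frac1q-\frac1{q^2}\right)-\frac1q
       -(s-2)\left(\frac1q-\frac1{q^2}\right)\\
     &=1-\frac sq+\frac{s-3}{q^2},
  \end{align*}
  which is at least $1-s/q$.
\end{IEEEproof}

For $3\le s<q$ this gives at least $(q-s)q^{km-1}$ common complements.
Earlier lower bounds are the union bound of Gruica and Ravagnani
\cite[Theorem 3.6]{GR22} and the count $q-s$ recalled in
\cite[Remark 3.7]{GR22}.

To pass to networks we extract coefficients one block at a time, much
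as \cite{Ho06,GMT08} do one variable at a time.

\begin{IEEEproof}[Proof of (\ref{eq:large})]
  Let the blocks be $X_1,\dots,X_N$. For each sink we define non-zero
  polynomials $P_\beta^{(i)}$ in $X_1,\dots,X_i$, starting from
  $P_\beta^{(N)}=P_\beta$. If $P_\beta^{(i)}$ does not involve $X_i$,
  put $P_\beta^{(i-1)}=P_\beta^{(i)}$. Otherwise call $\beta$
  \emph{active} at $i$, and let $P_\beta^{(i-1)}$ be a non-zero
  coefficient of a non-constant monomial in $X_i$. The product of the
  chosen monomials occurs in $P_\beta$, so each sink is active at no
  more than $\mu$ blocks. If $d_i$ sinks are active at $i$, then
  $\sum_id_i\le d\mu$.

  Taking the coefficient of a monomial in $X_i$ amounts to deleting
  the rows and columns that contain its variables and setting the rest
  of $X_i$ to zero. So, up to sign, $P_\beta^{(i)}$ is a minor of
  $Z_\beta$ with the later blocks set to zero.

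  Fix $X_1,\dots,X_{i-1}$ so that every $P_\beta^{(i-1)}$ takes a
  non-zero value. For an inactive sink, $P_\beta^{(i)}$ is then a
  non-zero constant. For an active sink it is a non-zero polynomial
  $\pm\det(C+LX_iR)$. The product of these polynomials has degree less
  than $q$ in each variable, so it is non-zero at some point. Hence
  the values of $X_i$ that make every $P_\beta^{(i)}$ non-zero form a
  $d_i$-admissible set.

  This set has density at least $(1-d/q)^{d_i/d}$. For $d_i=0$ this is
  trivial. For $d_i\ge3$ it follows from Lemma \ref{lem:cc} and
  Bernoulli's inequality. For $d_i\in\{1,2\}$ it follows from Lemma
  \ref{lem:cc} and
  \begin{equation*}
    \left(1-\frac dq\right)^{d_i/d}\le\left(1-\frac3q\right)^{d_i/3}
    \le1-\frac{d_i}q-\frac1{q^2},
  \end{equation*}
  where the last step drops negative terms of the binomial series.
  Multiplying over $i$ gives $p\ge(1-d/q)^{\mu}$.
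\end{IEEEproof}

In the proof of (\ref{eq:gf}) in \cite{GF13}, the factor
$1-d(1-\pi_r)$ is a union bound for the density of a $d$-admissible
set. For $3\le d<q$, Lemma \ref{lem:cc} therefore also replaces that
factor by $1-d/q$ while keeping the leading factor $\pi_r^{\,d}$.

\section{The New Bound for Arbitrary Fields}\label{sec:all}
When $d\ge q$, a choice of coefficients that keeps every sink
individually feasible may leave no common solution. We must instead
count the values of a row of $X$ that extend to a member of $S$. The
main tool is the following lemma. For $k=1$ it is the theorem of
Jamison \cite{Jam77} and Brouwer and Schrijver \cite{BS78} on covering
all points but one by affine hyperplanes. The trace identity in the
proof is the form modulo the characteristic of Dwork's trace formula
\cite{Dwo60}; see also \cite{Ful78}. We include its short derivation.

\begin{lemma}[Isolating a matrix]\label{lem:iso}
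  Let $k,m\ge1$. If $\{0\}\subseteq\FF_q^{k\times m}$ is
  $d$-admissible, then $d\ge(q-1)(k+m-1)$.
\end{lemma}
\begin{IEEEproof}
  Put $n=k+m-1$. By (\ref{eq:normal}), some polynomial
  $f=\prod_{\beta=1}^d\det(I+XM_\beta)$ equals $1$ at $X=0$ and
  vanishes on the rest of $\FF_q^{k\times m}$.

  Let $\car$ be the Cartier operator on $\FF_q[x_{ij}]$. This is the
  linear map that sends $x^{q\alpha+(q-1)\mathbf1}$ to $x^\alpha$ for
  each exponent vector $\alpha$, and sends all other monomials to
  zero. Here $\mathbf 1$ is the all-ones vector. It satisfies
  $\car(w^qh)=w\,\car(h)$ for all polynomials $w,h$. The map
  $Th=\car(fh)$ preserves the space of polynomials of total degree at
  most $\deg f$. We compute its trace on this space in two ways.

  The diagonal entry of $T$ at $x^\alpha$ is the coefficient of
  $x^{(q-1)(\alpha+\mathbf1)}$ in $f$. The sum $\sum_{x\in\FF_q}x^e$
  is $-1$ when $e$ is a positive multiple of $q-1$, and is zero
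  otherwise. Hence
  \begin{equation}\label{eq:trace}
    \tr T=(-1)^{km}\sum_Xf(X)\ne0.
  \end{equation}

  Now write $t=x_{11}$. Let $\Phi$ be the substitution that fixes $t$
  and, for $i,j\ge2$, sends
  \begin{equation*}
    x_{1j}\mapsto tx_{1j},\quad x_{i1}\mapsto tx_{i1},\quad
    x_{ij}\mapsto x_{ij}+tx_{i1}x_{1j}.
  \end{equation*}
  It consists of $n-1$ scalings $x\mapsto tx$, followed by shears
  $x\mapsto x+w$ with $w$ free of $x$. Each of these is injective on
  polynomials and fixes $t$.

  A scaling $\sigma$ satisfies $\car(t\,\sigma h)=t\,\sigma(\car h)$.
  Indeed, $t\,\sigma(t^ix^j)=t^{i+j+1}x^j$, and both of these exponents
  are $-1$ modulo $q$ exactly when $i$ and $j$ are. If $i=qi'+q-1$ and
  $j=qj'+q-1$, both sides give $t^{i'+j'+1}x^{j'}$. The other
  variables are treated identically on the two sides.

  A shear $\tau$ commutes with $\car$. By the rule for $q$-th powers,
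  it suffices to check this for $h=x^jh'$ with $j<q$ and $h'$ free of
  $x$. Then $\tau h-h$ has degree less than $q-1$ in $x$, so
  $\car\tau h=\car h$. Also $\car h$ is free of $x$, so
  $\tau\car h=\car h$. Combining the two rules,
  \begin{equation}\label{eq:commute}
    \car(t^{n-1}\Phi h)=t^{n-1}\Phi(\car h).
  \end{equation}

  For $h\ne0$, let $\omega(h)\ge0$ be the degree of $\Phi h$ in $t$.
  The matrix $\Phi X$ is a matrix free of $t$ plus $t$ times a matrix
  of rank one. Each factor of $\Phi f$ thus has degree at most one in
  $t$, and $\omega(f)\le d$. Apply (\ref{eq:commute}) to $fh$ and
  compare degrees in $t$. If $Th\ne0$, we get
  \begin{equation*}
    q\bigl(\omega(Th)+n-1\bigr)+q-1\le\omega(h)+d+n-1,
  \end{equation*}
  that is, $q\,\omega(Th)\le\omega(h)+d-(q-1)n$. If $d<(q-1)n$, then
  $T$ strictly lowers $\omega$ and so is nilpotent. This contradicts
  (\ref{eq:trace}).
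\end{IEEEproof}

For a row vector $y\in\FF_q^k$, write
$yS=\{yX:X\in S\}\subseteq\FF_q^m$. The next lemma says that the more
rows $X$ has, the more freely one of them can be chosen. The use of a
maximal subspace containing a single solution is borrowed from
arguments for Warning's second theorem \cite{War35,HB11}.

\begin{lemma}[Extending a row]\label{lem:row}
  Let $S\subseteq\FF_q^{k\times m}$ be $d$-admissible. For some
  $y\ne0$, the density of $yS$ is at least
  \begin{equation*}
    \theta_k=\begin{cases}
      \gamma\,q^{k-1}\delta,& k\le a+1,\\[2pt]
      1-\dfrac{q-1}{(q-b)\,q^{k-a-1}},& k\ge a+2.
    \end{cases}
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  Translate so that $S$ has the form (\ref{eq:normal}). Choose a
  subspace $K\subseteq\FF_q^m$ that is maximal subject to $0$ being
  the only member of $S$ with all rows in $K$. Let $c=\dim K$. If
  $c\ge1$, Lemma \ref{lem:iso} gives $k+c-1\le a$. Hence
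  \begin{equation}\label{eq:c}
    c\le\max(0,\,a-k+1).
  \end{equation}

  For a row $z\notin K$, let $H_z$ be the set of non-zero columns $h$
  such that $X-hz$ has all rows in $K$ for some $X\in S$. Put
  $n_z=|H_z|$. The maximality of $K$ gives $n_z\ge1$.

  Take $y$ uniform in $\FF_q^k$, and let $\epsilon_z$ be the
  probability that $yh=1$ for some $h\in H_z$. Each event $yh=1$ has
  probability $1/q$, and two different ones occur together with
  probability at most $1/q^2$. The second moment inequality gives
  \begin{equation}\label{eq:moment}
    \epsilon_z\ge\frac{(n_z/q)^2}{n_z/q+n_z(n_z-1)/q^2}
      =\frac{n_z}{n_z+q-1}.
  \end{equation}
  If $yh=1$ for some $h\in H_z$, then $y\ne0$ and $yS$ meets the coset
  $z+K$. The coset $K$ is always met. Suppose that $\epsilon\le1$ is a
  lower bound for all the $\epsilon_z$. Averaging over $y\ne0$ shows
  that some $yS$ meets at least a fraction $\epsilon$ of the cosets of
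  $K$, and so has density at least $\epsilon q^{-c}$. By (\ref{eq:c})
  there are three cases.

  \emph{Case 1: $k\ge a+2$ and $c=0$.} Here $H_z\cup\{0\}$ is the set
  of $h$ with $\prod_\beta(1+zM_\beta h)\ne0$. Lemma \ref{lem:rm}
  gives $n_z+1\ge\delta q^k=(q-b)q^{k-a-1}$, and (\ref{eq:moment})
  gives $\epsilon_z\ge\theta_k$.

  \emph{Case 2: $c\le a-k$.} By (\ref{eq:moment}) we may take
  $\epsilon=1/q$, and $q^{-c-1}\ge q^{k-1-a}\ge\theta_k$.

  \emph{Case 3: $c=a-k+1$.} It suffices to prove
  $\epsilon_z\ge\gamma(1-b/q)$. Put $\ell=q-1-b$, so that
  $1\le\ell\le q-1$.

  Suppose that $e$ affine hyperplanes $\{h:vh=1\}$ cover $H_z$.
  Restrict $S$ to matrices with rows in $K+\langle z\rangle$, using a
  basis of $K$ followed by $z$. This gives a $d$-admissible subset of
  $\FF_q^{k\times(c+1)}$ in which $h$ is the last column. Add the $e$
  conditions $1-vh\ne0$, each of which is a $1\times1$ determinant of
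  the permitted form. Only the zero matrix survives. Lemma
  \ref{lem:iso} now gives $d+e\ge(q-1)(k+c)=(q-1)(a+1)$, so
  $e\ge\ell$.

  Every non-zero $h$ lies on such a hyperplane, so $n_z\ge\ell$. By
  (\ref{eq:moment}),
  \begin{equation*}
    \epsilon_z\ge\frac{\ell}{\ell+q-1}\ge\frac{\ell+1}{2q}
      =\frac12\left(1-\frac bq\right),
  \end{equation*}
  where the second inequality is equivalent to
  $(\ell-1)(q-1-\ell)\ge0$.

  For the other term in $\gamma$, note that each $y$ yields a cover of
  $H_z$. Take one hyperplane for each non-zero value of $yh$ on $H_z$,
  and one for each $h\in H_z$ with $yh=0$. By scaling $y$, each
  non-zero value occurs with probability $\epsilon_z$. Taking
  expectations gives $(q-1)\epsilon_z+n_z/q\ge\ell$. If
  $n_z\le\ell\sqrt q$, this implies
  \begin{equation}\label{eq:eps}
    \epsilon_z\ge\left(1-\frac1{\sqrt q}\right)\frac{\ell}{q-1}.
  \end{equation}
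  If $n_z>\ell\sqrt q$, then (\ref{eq:moment}) and $\ell\le q-1$ give
  $\epsilon_z\ge\ell\sqrt q/((q-1)(\sqrt q+1))$, which again implies
  (\ref{eq:eps}). Finally,
  $\ell/(q-1)\ge\ell/q=(1-1/(q-b))(1-b/q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:all})]
  Consider first a $d$-admissible set $S\subseteq\FF_q^{k\times m}$.
  If $k=1$, each determinant is an affine function of $X$, so $S$ has
  density at least $\delta$ by Lemma \ref{lem:rm}. If $k\ge2$, take
  $y$ from Lemma \ref{lem:row} and change basis so that $yX$ is the
  first row. Fixing this row at any value in $yS$ leaves a
  $d$-admissible set with $k-1$ rows. By induction, $S$ has density at
  least $\delta\,\theta_2\cdots\theta_k$.

  For $k\le a+1$ this product equals $\gamma^{k-1}\Lambda_k$. The
  factors with larger index satisfy
  \begin{equation*}
    \prod_{j\ge a+2}\theta_j\ge1-\sum_{i\ge1}\frac{q-1}{(q-b)q^i}
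      =1-\frac1{q-b}\ge\gamma.
  \end{equation*}
  In all cases, then, $S$ has density at least
  $\lambda_k=\gamma^{\min(k-1,a+1)}\Lambda_k$.

  For the network we use induction on $N$, the case $N=0$ being
  trivial. Fix $X_2,\dots,X_N$ at their values in a solution. The
  values of $X_1$ for which all sinks decode form a $d$-admissible
  set, of density at least $\lambda_{k_1}$. Fixing $X_1$ at any of
  these values leaves a solvable network with $N-1$ blocks. Hence
  $p\ge\prod_i\lambda_{k_i}$. The second inequality in (\ref{eq:all})
  holds because $\gamma\le1$ and $q^j\delta\le1$ for $j\le a$.
\end{IEEEproof}

To see how small the factor $\gamma^{a+1}$ can be, let $d\ge q$. Then
$a\ge1$ and $d<(a+1)(q-1)\le q^{2a}$, so
\begin{equation*}
  \log_2\frac1\Lambda\ge\frac{a(a+1)}2\log_2q\ge\frac{a+1}4\log_2d.
\end{equation*}
Since $\gamma\ge1/2$, it follows that
$p\ge\Lambda^{(1+4/\log_2d)N}$. Moreover, $\gamma^{a+1}\to1$ whenever
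$a+1=o(\min(\sqrt q,\,q-b))$. In that range the worst-case factor for
each block is asymptotic to $\Lambda$ itself.

\section{Examples}\label{sec:examples}
\subsection{A Combination Network}
A source with $r=2$ symbols sends a uniformly random combination of
them to each of three relays. For each pair of relays there is a sink,
to which both relays forward their symbols. Thus $\eta=d=3$. All sinks
decode exactly when three random vectors in $\FF_q^2$ are pairwise
linearly independent. This is possible over every field, and
\begin{equation*}
  p=\frac{q^2-1}{q^2}\cdot\frac{q^2-q}{q^2}\cdot\frac{(q-1)^2}{q^2}
   <\left(1-\frac1q\right)^3,
\end{equation*}
contrary to (\ref{eq:tg}). The same happens if the six relay edges
also have random coefficients, since both sides are then multiplied by
$(1-1/q)^6$. The argument in \cite{TG07} applies the Schwartz--Zippel
lemma to the determinant of a Schur complement, which is a ratio of
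polynomials and need not be a polynomial.

\subsection{The Staircase Network}
Every set (\ref{eq:normal}) is the solution set of a network. Let the
source symbols form columns $u\in\FF_q^k$ and $v\in\FF_q^m$. One node
receives $v$ and emits $Xv$ on $k$ edges, with $X$ random. Nodes with
fixed coefficients deliver $u+Xv$ and $v-M_\beta u$ to sink $\beta$.
Its transfer matrix has determinant
\begin{equation*}
  \det\begin{bmatrix}I_k&X\\-M_\beta&I_m\end{bmatrix}
  =\det(I_k+XM_\beta).
\end{equation*}
Take $N$ such networks with separate source symbols, and merge the
sinks that have the same index. The result has $d$ sinks and $N$
blocks, and its success probability is the product of the $N$
densities. It remains to find a set of the right density. The
construction uses triangular sub-matrices along antidiagonals, a
device familiar from rank-metric codes \cite{Rot91}.

\begin{lemma}\label{lem:stair}
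  For all $q,d,k$ there is a $d$-admissible set in
  $\FF_q^{k\times(a+1)}$ of density $\Lambda_k$.
\end{lemma}
\begin{IEEEproof}
  The $n$-th antidiagonal of $X$ consists of the entries $x_{ij}$ with
  $i+j=n+1$. For $1\le n\le a+1$, let
  \begin{equation*}
    Y_n=\bigl(x_{i,\,n+1-j}\bigr)_{1\le i,j\le\min(k,n)}.
  \end{equation*}
  This matrix has the form $LXR$. Its diagonal is the $n$-th
  antidiagonal of $X$, and its entries above the diagonal lie on
  earlier antidiagonals.

  For $n\le a$, impose $\det(Y_n-\xi I)\ne0$ for all $q-1$ non-zero
  $\xi\in\FF_q$. For $n=a+1$, impose it for $b$ chosen non-zero values
  of $\xi$. This makes $d$ conditions. If the first $n-1$
  antidiagonals vanish, then $Y_n$ is triangular, and its conditions
  say that each of its diagonal entries avoids the listed values. By
  induction on $n$, the conditions hold exactly when the first $a$
  antidiagonals vanish and each entry of the next avoids the $b$
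  chosen values.

  Row $i\le\min(k,a+1)$ therefore has $a+1-i$ entries forced to zero
  and one entry with $q-b$ possible values. It contributes
  $q^{i-1}\delta$ to the density. Any further rows are unrestricted.
\end{IEEEproof}

This gives networks with $p=\prod_i\Lambda_{k_i}$ and completes the
proof of Theorem \ref{thm:all}. If $d<q$, then $\Lambda_k=1-d/q$ for
every $k$, including the boundary case $d=q-1$, where $a=1$ and $b=0$.
These networks then have $p=(1-d/q)^N$, which completes the proof of
Theorem \ref{thm:large}.

The hypothesis $d\ge3$ in Theorem \ref{thm:large} is necessary.
Requiring $d$ disjoint $3\times3$ sub-matrices of $X$ to be invertible
gives a $d$-admissible set of density $\pi_3^{\,d}$. This is less than
$1-d/q$ when $d\in\{1,2\}$ and $q>d$.

\section{Concluding Remarks}
In a solvable network, each block of random coefficients lowers the
guaranteed success probability by a factor that depends only on $q$
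and $d$. For $3\le d<q$ the best such factor is exactly $1-d/q$. For
$d\ge q$ we have located it between $\gamma^{a+1}\Lambda$ and
$\Lambda$, which determines its logarithm asymptotically but not its
exact value. We do not know whether it equals $\Lambda$ for every
$d\ge3$.

\begin{thebibliography}{99}
\bibitem{AhlCai00} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung,
  ``Network information flow,'' \emph{IEEE Trans. Inf. Theory},
  vol.~46, pp. 1204--1216, 2000.
\bibitem{LiYeu03} S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear
  network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49,
  pp. 371--381, 2003.
\bibitem{KoeMed03} R.~Koetter and M.~M\'edard, ``An algebraic approach
  to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11,
  pp. 782--795, 2003.
\bibitem{HoMed03} T.~Ho, M.~M\'edard, J.~Shi, M.~Effros, and D.~R.
  Karger, ``On randomized network coding,'' in \emph{Proc. 41st
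  Allerton Conf.}, 2003.
\bibitem{Ho06} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger,
  M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding
  approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52,
  pp. 4413--4430, 2006.
\bibitem{TG07} A.~Tauste Campo and A.~Grant, ``On random network
  coding for multicast,'' in \emph{Proc. IEEE ISIT}, 2007,
  arXiv:cs/0702052.
\bibitem{BYZ09} H.~Balli, X.~Yan, and Z.~Zhang, ``On randomized linear
  network codes and their error correction capabilities,'' \emph{IEEE
  Trans. Inf. Theory}, vol.~55, pp. 3148--3160, 2009.
\bibitem{GF13} X.~Guang and F.-W. Fu, ``The failure probability of
  random linear network coding for networks,'' arXiv:1302.4147, 2013.
\bibitem{GMT08} O.~Geil, R.~Matsumoto, and C.~Thomsen, ``On field size
  and success probability in network coding,'' arXiv:0806.4510, 2008.
\bibitem{KLP68} T.~Kasami, S.~Lin, and W.~W. Peterson, ``New
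  generalizations of the Reed--Muller codes, Part I: Primitive
  codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, pp. 189--199,
  1968.
\bibitem{GR22} A.~Gruica and A.~Ravagnani, ``Common complements of
  linear subspaces and the sparseness of MRD codes,''
  arXiv:2011.02993, 2020.
\bibitem{Jam77} R.~E. Jamison, ``Covering finite fields with cosets of
  subspaces,'' \emph{J. Combin. Theory Ser. A}, vol.~22, pp. 253--266,
  1977.
\bibitem{BS78} A.~E. Brouwer and A.~Schrijver, ``The blocking number
  of an affine space,'' \emph{J. Combin. Theory Ser. A}, vol.~24,
  pp. 251--253, 1978.
\bibitem{Dwo60} B.~Dwork, ``On the rationality of the zeta function of
  an algebraic variety,'' \emph{Amer. J. Math.}, vol.~82,
  pp. 631--648, 1960.
\bibitem{Ful78} W.~Fulton, ``A fixed point formula for varieties over
  finite fields,'' \emph{Math. Scand.}, vol.~42, pp. 189--196, 1978.
\bibitem{War35} E.~Warning, ``Bemerkung zur vorstehenden Arbeit von
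  Herrn Chevalley,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~11,
  pp. 76--83, 1935.
\bibitem{HB11} D.~R. Heath-Brown, ``A note on the Chevalley--Warning
  theorems,'' \emph{Russian Math. Surveys}, vol.~66, pp. 427--436,
  2011.
\bibitem{Rot91} R.~M. Roth, ``Maximum-rank array codes and their
  application to crisscross error correction,'' \emph{IEEE Trans. Inf.
  Theory}, vol.~37, pp. 328--336, 1991.
\end{thebibliography}

\end{document}
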